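# Uniform martingale laws for order-oblivious algorithms, and an application to online convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the data produced by an algorithm that is recomputed after each observation and ignores the order of its past observations, such as a retrained predictor or a re-solving allocation rule. Such data are adaptive. Uniform laws of large numbers for adaptive data are governed by sequential complexities, which do not vanish even for thresholds. We prove that when the $n$ observations are i.i.d. or randomly ordered, the uniform martingale deviation is at most $O(\log n)$ times the *classical* Rademacher complexity, with no stability assumption on the algorithm. We show that the logarithm is necessary, and that the deviation nevertheless vanishes for every uniform Glivenko–Cantelli class. We then determine the minimax regret of online convex programming in random order, up to absolute constants and in every norm: it is the classical Rademacher complexity of the set of available vectors.

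## 1 Introduction

Many online systems are run by repeating an offline computation. A predictor is retrained on all past examples and evaluated on the next one (Dawid, 1984; Blum et al., 1999). An allocation rule solves an optimization problem on the requests seen so far and serves the current request accordingly (Kesselheim et al., 2014). One would like the running averages of such a system to match their conditional expectations simultaneously over many statistics, such as all score thresholds or all resource constraints.

The outputs of these systems are not independent, even when their inputs are. Uniform convergence for general adapted sequences is characterized by the sequential Rademacher complexity (Rakhlin et al., 2015), and for binary classes by the Littlestone dimension (Alon et al., 2021). This theory gives no guarantee for thresholds on the line. The systems above, however, are *order-oblivious*: they depend on the past only through its multiset. We ask whether this property alone restores the classical theory.

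We give what is, to our knowledge, *the first uniform martingale law for arbitrary order-oblivious algorithms in terms of classical complexity*. Our main result is a reduction that writes the martingale as a sum of $O(\log n)$ terms, each an average of sums of conditionally independent vectors. We complement it with a matching lower bound. The worst-case price of adaptivity, which is $\Theta(\sqrt n)$ in general, is therefore $\Theta(\log n)$ for order-oblivious algorithms.

Our main application is online convex programming in random order (Agrawal and Devanur, 2015). Existing guarantees for general norms contain the regret of an adversarial online learner, and hence a sequential complexity. We show that plain re-solving is within a factor $O(\log n)$ of optimal in every norm, and that it can lose this factor. Re-solving on a random subsample of the past removes the loss and attains *the minimax regret up to an absolute constant*.

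**Related work.** Classical complexities are known to suffice under other restrictions on adaptivity, notably smoothness of the conditional distributions (Rakhlin et al., 2011; Haghtalab et al., 2021). Order-oblivious processes need not be smooth. Permutation invariance has been combined with martingale arguments for a single real-valued statistic (Vovk, 2002; Aden-Ali et al., 2023), whereas our difficulty is uniformity over a class. Appendix A gives more details.

## 2 Uniform deviations of order-oblivious processes

**Notation.** We write $[n]=\{1,\dots,n\}$. The $\sigma_i$ are independent uniform signs, and $c,C$ are positive absolute constants.

**Setting.** We work in $\mathbb V=\ell_\infty(\mathcal F)$ for a countable set $\mathcal F$, with expectations taken coordinatewise. This includes every separable normed space. We fix $\mathcal G\subseteq\mathbb V$, normalized so that $\sup_{g\in\mathcal G}\|g\|=1$. Its classical Rademacher complexity is
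$$\mathcal R_k=\sup_{g_1,\dots,g_k\in\mathcal G}\ \mathbb E\Big\|\frac1k\sum_{i=1}^k\sigma_ig_i\Big\|.$$
When $\mathcal F$ is a class of functions on a set $\mathcal X$, we identify $x\in\mathcal X$ with the vector $(f(x))_{f\in\mathcal F}$. Then $\mathcal R_k$ is the usual worst-case Rademacher complexity of $\mathcal F$.

The observations $z_1,\dots,z_n$ follow one of two models.

- *Random order:* they form a uniformly random permutation of $[n]$, whose elements index an arbitrary fixed data set.
- *I.i.d.:* they are independent draws from an arbitrary distribution $P$.

Let $S_t$ be the multiset $\{z_1,\dots,z_t\}$. An *order-oblivious rule* is any measurable map $h$ that sends a multiset and an observation to a point of $\mathcal G$. It produces the sequence $g_t=h(S_{t-1},z_t)$. Randomized rules are covered by conditioning on an independent seed. In particular, any training procedure is order-oblivious if it is restarted at each step on a freshly shuffled copy of the past.

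**The problem.** We want to bound the norm of
$$\Delta_n=\frac1n\sum_{t=1}^n\big(g_t-\mathbb E[g_t\mid z_1,\dots,z_{t-1}]\big).$$

**Example 1 (Monitoring a retrained model).** Let $z_t$ be an example with binary label $y_t$, and let $s_t$ be the score it receives from a model trained on $S_{t-1}$. Take $g_t=(s_t,y_t)$ and the functions $\mathbf 1\{s\le\theta,\ y=b\}$, with $\theta\in\mathbb Q$ and $b\in\{0,1\}$. Then $\|\Delta_n\|$ compares the observed frequencies of scores and labels with their population values, averaged over the deployed models, at all thresholds at once.

**Example 2 (Why order matters).** Let $\mathcal F$ be the rational thresholds and let the $z_t$ be fair bits. A rule that remembers the order can maintain an open interval, choose rationals $u<v$ in it, and output $x_t\in\{u,v\}$ according to $z_t$. If $x_t=u$, it shrinks the interval to $(u,v)$. Otherwise it keeps the part above $v$. For $\theta$ in the final interval, the centered value of $\mathbf 1\{x_t\le\theta\}$ is $1/2$ in the first case and $0$ in the second. This standard binary search gives $\mathbb E\|\Delta_n\|\ge1/4$, although $\mathcal R_n=O(n^{-1/2})$.

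## 3 A reduction to independent sampling

We first prove the general bound, then specialize it to function classes, and finally show that it is sharp.

### 3.1 From martingales to sums of independent vectors

**Theorem 1.** *Let $n,B\ge2$ be integers. Let $K=\lceil\log_Bn\rceil$ in the random-order model and $K=\lceil\log_Bn\rceil+2$ in the i.i.d. model. Every order-oblivious rule satisfies $\mathbb E\|\Delta_n\|\le4K\,\mathcal R_{\lceil n/B\rceil}$ and, with probability at least $1-\delta$,*
$$\|\Delta_n\|\le K\left(4\mathcal R_{\lceil n/B\rceil}+\sqrt{\frac{8B\ln(1/\delta)}{n}}\right).$$
*In particular, $B=2$ gives $\mathbb E\|\Delta_n\|\le8K\mathcal R_n=O(\mathcal R_n\log n)$.*

*Proof sketch (full proof in Appendix C.1).* Freeze the rule at time $t$, and let $A_t^m$ be its average output on the next $m$ observations. Then $A^1_t=g_t$, while long windows give the conditional mean. We telescope over $m=1,B,B^2,\dots$

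At each scale, we group the times by their residue modulo $Bm$ and condition on the sets $S_{t-1}$ for all times $t$ in one group. Because the rule ignores order, this fixes every frozen rule in the group. The orders inside the windows remain independent and uniform, so the differences $A_t^m-A_t^{Bm}$ are independent centered sample means. ∎

### 3.2 Consequences for function classes

**Corollary 2.**

*(i) If $\mathcal F$ is a binary class of VC dimension $d\ge1$, every order-oblivious rule satisfies $\|\Delta_n\|\le C\ln n\,\sqrt{(d+\ln(1/\delta))/n}$ with probability at least $1-\delta$.*

*(ii) For a uniformly bounded class $\mathcal F$, $\mathbb E\|\Delta_n\|\to0$ uniformly over distributions and order-oblivious rules if and only if $\mathcal F$ is a uniform Glivenko–Cantelli class.*

*Proof.* For (i), take $B=2$ and use the classical bound $\mathcal R_n\le C\sqrt{d/n}$.

For (ii), a uniform Glivenko–Cantelli class has finite fat-shattering dimension at all scales (Alon et al., 1997), so $\mathcal R_n\to0$. The choice $B=\lceil\sqrt n\rceil$ gives $\mathbb E\|\Delta_n\|\le16\mathcal R_{\lceil\sqrt n/2\rceil}\to0$. The converse is the special case $h(S,z)=z$. ∎

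In Example 1, the deviation is thus $O(\log n/\sqrt n)$, whatever the model class and however unstable the training.

### 3.3 The logarithm is necessary

**Theorem 3.** *For every $n\ge2$ and each of the two models, there are a finite class of $[0,1]$-valued functions and an order-oblivious rule such that*
$$\mathcal R_n\le\frac{C}{\ln n}\qquad\text{and}\qquad\mathbb E\|\Delta_n\|\ge1-\frac2{\ln n}.$$

The class has one function for each possible sequence of observations. This function measures, on a logarithmic scale, how far a set is from a prefix of the sequence. Its Rademacher complexity is small because moving many elements far in a sequence changes all the prefixes that they cross. The proof is in Appendix C.2.

## 4 Online convex programming in random order

**Model.** We follow Agrawal and Devanur (2015). An adversary fixes nonempty compact *menus* $M_1,\dots,M_n\subseteq\mathcal G$. At time $t$, the learner sees $M_{z_t}$, where $z$ is a uniformly random permutation, and irrevocably chooses $v_t\in M_{z_t}$. The learner knows $\mathcal G$, a concave $L$-Lipschitz objective $\varphi$, and a closed convex set $\mathcal C$. We assume that the offline problem
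$$\mathrm{OPT}=\max\Big\{\varphi(s):\ s=\tfrac1n\textstyle\sum_ia_i,\ a_i\in M_i,\ s\in\mathcal C\Big\}$$
is feasible. With $\bar v=\frac1n\sum_tv_t$, the regret and the violation are
$$\mathrm{Reg}=\mathrm{OPT}-\varphi(\bar v),\qquad\mathrm{Viol}=\operatorname{dist}(\bar v,\mathcal C).$$

**Algorithm and results.** For $J\subseteq[n]$ with $|J|=k$, choose $a^J_j\in M_j$ for $j\in J$ so that the average $s_J=\frac1k\sum_{j\in J}a^J_j$ maximizes $\varphi$ subject to
$$\operatorname{dist}(s_J,\mathcal C)\le\gamma_k:=2\mathcal R_k+\sqrt{2\ln(k)/k}.\tag{1}$$
If (1) is infeasible, choose arbitrarily.

Ties must not be broken by arrival order. To ensure this, we give each menu an independent uniform tag in $[0,1]$ and sort by tags before calling a deterministic solver. We condition on the tags throughout.

> **Algorithm 1: Re-solving.** For $t=1,2,\dots$:
>
> 1. Choose a set $I$ of past times, with $I=\emptyset$ when $t=1$.
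>    - *Full variant:* $I=[t-1]$.
>    - *Subsampled variant:* let $m$ be the power of two with $m<t\le2m$, and draw a fresh uniform subset $I\subseteq[m]$ of size $\lfloor m/2\rfloor$.
> 2. Let $J=\{z_i:i\in I\}\cup\{z_t\}$ and play $v_t=a^J_{z_t}$.

Neither variant needs to know $n$, and each solves one offline problem per round.

**Theorem 4.** *Let $n\ge2$. Let $\kappa=8\lceil\log_2n\rceil+16$ for the full variant and $\kappa=112$ for the subsampled variant. Then*
$$\mathbb E\,\mathrm{Reg}\le\kappa L\mathcal R_n,\qquad\mathbb E\,\mathrm{Viol}\le\kappa\mathcal R_n+7\sqrt{\ln(n)/n}.$$

No strict feasibility is assumed. The next result is a matching lower bound for each norm separately.

**Theorem 5.** *There are absolute constants $c,n_0>0$ with the following property. Let $\mathcal G$ be symmetric and convex, and let $n\ge n_0$. For every online algorithm, there is an unconstrained instance with $\varphi=-\|\cdot\|$ and $\mathbb E\,\mathrm{Reg}\ge c\mathcal R_n$. There is also a feasible instance with $\mathcal C=\{0\}$ and $\mathbb E\,\mathrm{Viol}\ge c\mathcal R_n$.*

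The minimax regret is therefore $\Theta(L\mathcal R_n)$ for every symmetric convex $\mathcal G$. Neither logarithm in Theorem 4 can be removed in general.

**Proposition 6.** *Let $n$ be a sufficiently large multiple of $4$, and let $L=1$.*

*(i) There are a set $\mathcal G$, an unconstrained instance, and a choice among the optimal offline solutions for which the full variant has $\mathrm{Reg}\ge c\mathcal R_n\ln n$.*

*(ii) For $\mathcal G=[-1,1]^2$ with the maximum norm, every algorithm has a feasible instance on which $\mathbb E\,\mathrm{Viol}\ge c\sqrt{\ln(n)/n}$ or $\mathbb E\,\mathrm{Reg}\ge cn^{-1/5}$.*

The proofs are in Appendix D.

**Comparison with primal–dual bounds.** Agrawal and Devanur (2015) use a parameter $Z$ such that $\varphi(s)\le\mathrm{OPT}+Z\operatorname{dist}(s,\mathcal C)$ for all achievable averages $s$. Given $Z$, we can run the subsampled variant without constraints on $\varphi-2(Z+L)\operatorname{dist}(\cdot,\mathcal C)$. Theorem 4 then gives
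$$\mathbb E[\mathrm{Reg}+2(Z+L)\mathrm{Viol}]\le336(Z+L)\mathcal R_n.$$
Since $\mathrm{Reg}\ge-Z\,\mathrm{Viol}$, the regret is $O((Z+L)\mathcal R_n)$ and the violation is $O(\mathcal R_n)$.

Their bounds have the same form, but contain the worst-case regret of an online learner on the dual ball. That regret is at least the sequential Rademacher complexity (Srebro et al., 2011). For $[0,1]^d$ with the Euclidean norm, their rate is $\sqrt{d\log(d)/n}$, and ours is $\sqrt{d/n}$ after rescaling.

The gap can be much larger. Suppose that each menu is a set of values in $[N]$, and that $\varphi$ is a concave function of the distribution of the chosen values, $1$-Lipschitz for the Kolmogorov distance. The sequential complexity is of constant order while $n\le c\log N$. Our regret is $O(n^{-1/2})$ for every $N$.

## 5 Conclusion

Ignoring the order of the past is enough to replace sequential complexity by classical complexity, at a worst-case price of $\Theta(\log n)$. In online convex programming, subsampling removes this price and gives the minimax regret in every norm.

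Two questions remain. The class in Theorem 3 is real-valued and depends on $n$, so we do not settle whether a fixed VC class needs the logarithm. Also, Algorithm 1 solves an offline problem in each round. This is a convex program when the menus are convex, but may be hard otherwise. It would be interesting to attain the same regret with a single linear optimization per menu, as primal–dual methods use.

## A Related work

VC classes are learnable online when the features are i.i.d. (Lazaric and Munos, 2009), when the examples are randomly ordered (Bernasconi et al., 2025), and when the learner can simulate the process (Voitovych et al., 2026). These are regret guarantees for designed learners. In the first two, the class is evaluated on the observations themselves. In Theorem 1 it is evaluated on points that an arbitrary order-oblivious algorithm constructs from the whole past. The logarithm of a Hamming distance, which we use in Theorem 3, also underlies the example of Talagrand (1993) for the sharpness of Pisier's inequality on the cube.

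The full variant of Algorithm 1 follows the re-solving principle of Kesselheim et al. (2014). They, and Gupta and Molinaro (2016), treat linear programs with guarantees that depend on the number of constraints or on column sparsity. Lemma 10 is a standard comparison between the best achievable average on a sample and on the whole population; see Do et al. (2023, Lemma 9) for an i.i.d. Euclidean version. The quantity $u'$ in Appendix D.1 is an out-of-bag average in the sense of Breiman (1996).

## B Preliminary lemmas

This appendix collects standard facts. Write $R(k)=k\mathcal R_k$ and $R(0)=0$.

**Lemma 7.**

*(a) $R$ is nondecreasing and subadditive, $R(1)=1$, and $\mathcal R_k$ is nonincreasing. Replacing $\mathcal G$ by its convex hull does not change $R$.*

*(b) If $g_i\in\mathcal G$, the $n_i\ge0$ are integers, and $|\alpha_i|\le\sqrt{n_i/2}$, then $\mathbb E\|\sum_i\sigma_i\alpha_ig_i\|\le R(\sum_in_i)$.*

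*(c) $R(k)\ge\sqrt{k/2}$. For $k\le n$ we have $\mathcal R_k\le2\sqrt{n/k}\,\mathcal R_n$, and hence $\sum_{k\le n}\mathcal R_k\le4n\mathcal R_n$.*

*Proof.* (a) The first two claims follow from Jensen's inequality and the triangle inequality. An average of $k+1$ vectors is the mean of its leave-one-out averages, so $\mathcal R_{k+1}\le\mathcal R_k$. The last claim holds because the expected norm is convex in each $g_i$.

(b) Form the Rademacher sum in which $g_i$ is repeated $n_i$ times. The coefficient of $g_i$ has the law of $\sigma_i|U_i|$, where $U_i$ is a sum of $n_i$ signs. Khintchine's inequality gives $\mathbb E|U_i|\ge\sqrt{n_i/2}$. Apply Jensen's inequality to the $|U_i|$. Finally, $\mathbb E\|\sum\sigma_i\alpha_ig_i\|$ is even and convex in each $\alpha_i$, hence nondecreasing in $|\alpha_i|$.

(c) Part (b) with all $n_i=q$ gives $R(qk)\ge\sqrt{q/2}\,R(k)$. Take $k=1$ for the first claim. For the second, take $q=\lceil n/k\rceil\le2n/k$ and use $\mathcal R_{qk}\le\mathcal R_n$. ∎

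In particular, $1/k\le\mathcal R_k$ and $\mathcal R_{\lceil k/2\rceil}\le2\mathcal R_k$.

Write $Y\preceq(a,v)$ if $\mathbb Ee^{\lambda Y}\le\exp(\lambda a+\lambda^2v^2/2)$ for all $\lambda\ge0$. This implies $\mathbb EY\le a$, and $Y\le a+v\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. Hölder's inequality with exponents $(\sum_jv_j)/v_i$ gives, without any independence,
$$Y_i\preceq(a_i,v_i)\text{ for all }i\quad\Longrightarrow\quad\textstyle\sum_iY_i\preceq(\sum_ia_i,\sum_iv_i).\tag{2}$$

**Lemma 8.** *Consider independent groups of draws, with at most $k$ draws in total. Each group is either a single draw from a distribution on $\mathcal G$ or a sample without replacement from a finite list in $\mathcal G$. Let $W$ be the sum of all draws minus its expectation. Then $\|W\|\preceq(2R(k),\sqrt k)$.*

*Proof.* For independent draws, symmetrization gives $\mathbb E\|W\|\le2R(k)$. Changing one draw changes $\|W\|$ by at most $2$, so the bounded differences inequality gives the claim.

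The general case follows from the comparison of Hoeffding (1963), which holds for vectors by a standard coupling. To sample $m$ indices without replacement, draw with replacement until $m$ distinct indices have appeared. Given the resulting set, each of the first $m$ draws is uniform on it, by symmetry. The sum without replacement is therefore a conditional expectation of the sum with replacement. Do this independently in each group, and apply Jensen's inequality to $e^{\lambda\|\cdot\|}$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 1

**Random order.** Let $A_t^m$ be the average of $h(S_{t-1},z_s)$ over $t\le s\le\min(t+m-1,n)$. Then $A_t^1=g_t$, and $A_t^m=\mathbb E[g_t\mid z_1,\dots,z_{t-1}]$ for $m\ge n$. Since $B^K\ge n$,
$$\Delta_n=\sum_{j=0}^{K-1}Y_{B^j},\qquad\text{where}\quad Y_m=\frac1n\sum_{t=1}^n\big(A_t^m-A_t^{Bm}\big).$$

Fix $m$, and let $p=\min(Bm,n)$ and $k=m\lceil n/(Bm)\rceil$. Then $k\ge\lceil n/B\rceil$ and $pk\le2nm$. For $r\in[p]$, let
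$$W_r=m\sum_{t\in[n]:\ t\equiv r\ (\mathrm{mod}\ Bm)}\big(A_t^m-A_t^{Bm}\big),$$
so that $Y_m=\frac1{nm}\sum_{r=1}^pW_r$.

Condition on the sets $S_{t-1}$ for all $t$ in this sum. The windows $\{t,\dots,\min(t+Bm-1,n)\}$ are disjoint, and the set of observations in each window is now fixed. So is each map $h(S_{t-1},\cdot)$, and therefore each $A_t^{Bm}$. The orders within the windows are independent and uniform.

If a window has at most $m$ elements, its term is zero. Otherwise, $m(A_t^m-A_t^{Bm})$ is a centered sum of $m$ draws without replacement from a fixed list in $\mathcal G$. There are at most $k$ draws in total. Lemma 8 gives $\|W_r\|\preceq(2k\mathcal R_k,\sqrt k)$ conditionally, and hence unconditionally.

By (2) and $p/(nm)\le2/k$, we get $\|Y_m\|\preceq(4\mathcal R_k,2/\sqrt k)$. Thus
$$\|Y_m\|\preceq\big(4\mathcal R_{\lceil n/B\rceil},\ 2\sqrt{B/n}\big).\tag{3}$$
Summing over the $K$ scales with (2) proves both claims.

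**I.i.d. observations.** We may generate the data by drawing $n$ independent points and listing them in an independent uniform order. Conditionally on the points, the argument above bounds $\frac1n\sum_t(g_t-A_t^n)$ by $\lceil\log_Bn\rceil$ terms that satisfy (3).

Given $z_1,\dots,z_{t-1}$, the vector $A_t^n$ is an average of $k=n-t+1$ independent draws with mean $\mathbb E[g_t\mid z_1,\dots,z_{t-1}]$. By Lemma 8, its distance to this mean is $\preceq(2\mathcal R_k,k^{-1/2})$. By (2) and Lemma 7(c), the average of these distances over $t$ is $\preceq(8\mathcal R_n,2/\sqrt n)$. This costs at most two more terms of the form (3). ∎

### C.2 Proof of Theorem 3

**Construction.** Let $N=n$ in the random-order model. In the i.i.d. model, let $N=n^3$ and let $P$ be uniform on $[N]$. The domain $\mathcal X$ consists of the pairs $x=(A,a)$ with $A\subseteq[N]$ and $a\in[N]$.

For a sequence $\omega$ of $n$ distinct elements of $[N]$, define
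$$d_\omega(A,a)=\begin{cases}\min\big(n,\ 1+|A\,\triangle\,\{\omega_1,\dots,\omega_t\}|\big)&\text{if }a=\omega_t,\\ n&\text{if $a$ does not occur in }\omega.\end{cases}$$
The class $\mathcal F$ consists of the functions $f_\omega=1-\ln d_\omega/\ln n$. The rule is $h(S,z)=(S\cup\{z\},z)$, ignoring multiplicities.

**The deviation is large.** Take $\omega=(z_1,\dots,z_n)$, so that $f_\omega(g_t)=1$ for all $t$.

In the random-order model, $d_\omega(h(S_{t-1},z_s))=1+s-t$ for $s\ge t$. Using $\ln k!\ge k(\ln k-1)$ twice,
$$\|\Delta_n\|\ge\frac1n\sum_{k=1}^n\frac{\ln k!}{k\ln n}\ge1-\frac2{\ln n}\quad\text{for every permutation.}\tag{4}$$

In the i.i.d. model, the observations are distinct with probability at least $1-1/(2n)$. Every function in $\mathcal F$ has conditional mean at most $n/N$ at every step. Hence $\mathbb E\|\Delta_n\|\ge(1-\frac1{2n})(1-\frac1{n^2})\ge1-\frac2{\ln n}$.

**The Rademacher complexity is small.** Points $x_1,\dots,x_k$ are *$\gamma$-shattered* if there are levels $\ell_i$ with the following property: for every $H\subseteq[k]$, some $f\in\mathcal F$ has $f(x_i)\ge\ell_i+\gamma$ for $i\in H$ and $f(x_i)\le\ell_i$ for $i\notin H$. Let $\mathrm{fat}(\gamma)$ be the largest such $k$.

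Rudelson and Vershynin (2006, Theorem 1.2) show that the uniform $L_2$ entropy integral of any class is equivalent, up to absolute constants, to $\int_0^\infty\sqrt{\mathrm{fat}(\gamma)}\,d\gamma$. We apply this to the restriction of $\mathcal F$ to $n$ points. Together with Dudley's entropy bound, it gives
$$\mathcal R_n\le\frac1{\sqrt n}+\frac C{\sqrt n}\int_0^1\sqrt{\min(n,\mathrm{fat}(\gamma))}\,d\gamma.$$
By the next lemma the integral is at most $40\sqrt n/\ln n$, which proves the theorem. ∎

**Lemma 9.** *For $\gamma\in(0,1]$, we have $\min(n,\mathrm{fat}(\gamma))\le400\,n^{1-\gamma}$.*

*Proof.* Let $\Lambda=n^\gamma$. The claim is trivial if $\Lambda\le400$. Otherwise, suppose that $k\ge400n/\Lambda$ points $x_i=(A_i,a_i)$ are $\gamma$-shattered. Note that $k\ge400$.

Put $r_i=n^{1-\ell_i-\gamma}$. Say that $i$ is *on* in $\omega$ if $d_\omega(x_i)\le r_i$, and *off* if $d_\omega(x_i)\ge\Lambda r_i$. Every on/off pattern is realized. In particular, $1\le r_i\le n/\Lambda$.

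Fix a sequence in which all indices are on. Let $t_i$ be the position of $a_i$ in it, and let $Q_i$ be the set of its first $t_i$ elements. For another sequence $\omega$ that contains $a_i$, let $Q_i'$ be the set of its elements up to and including $a_i$. The triangle inequality gives
$$d_\omega(x_i)\le r_i+|Q_i\triangle Q_i'|,\qquad\text{and}\qquad|Q_i\triangle Q_i'|<2r_i\ \text{ if $i$ is on in }\omega.\tag{5}$$

*Step 1: the $a_i$ are distinct.* Suppose that $a_i=a_j$ with $i\ne j$ and $r_i\le r_j$. Take $\omega$ with $i$ on and $j$ off. Since $Q_i=Q_j$ and $Q_i'=Q_j'$, (5) gives $\Lambda r_j\le3r_j$, a contradiction. We may therefore number the points so that $t_1<\dots<t_k$.

*Step 2: two points constrain those between them.* We claim that for any $p<q$, the inequality
$$(\Lambda-1)r_i\le t_q-t_p+2r_p+2r_q\tag{6}$$
fails for fewer than $2r_p+2r_q$ of the indices $p<i<q$.

Take $\omega$ with $p,q$ on and all other indices off. Let $X=(Q_p\triangle Q_p')\cup(Q_q\triangle Q_q')$, so that $|X|<2r_p+2r_q$ by (5).

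Let $p<i<q$ with $a_i\notin X$. Since $a_i\in Q_q\setminus Q_p$, we also have $a_i\in Q_q'\setminus Q_p'$. Hence $a_i$ occurs in $\omega$ and $Q_p'\subseteq Q_i'\subseteq Q_q'$. Together with $Q_p\subseteq Q_i\subseteq Q_q$, this gives
$$Q_i\triangle Q_i'\subseteq(Q_q\setminus Q_p)\cup X.$$
As $i$ is off, (5) yields (6). By Step 1, at most $|X|$ indices were excluded.

*Step 3: a center around which the points are dense at all scales.* Let $D_0$ be the power of two in $(k/8,k/4]$, and let $\mu=10n/k\le\Lambda/40$. At least $k/2$ indices $b$ satisfy $D_0<b\le k-D_0$. Call such an index *bad* if $t_{b+D}-t_{b-D}>\mu D$ for some $D\in[D_0]$, and associate with it one such interval $[b-D,b+D]$.

Greedily select disjoint intervals among these, in order of decreasing radius. The selected radii sum to less than $n/\mu$, since all positions lie in $[n]$. Every bad index is within distance $2D$ of the center of a selected interval of radius $D$. As $4D+1\le5D$, there are fewer than $5n/\mu=k/2$ bad indices. Fix an index $b$ in the above range that is not bad.

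*Step 4: descent.* We show that for every power of two $D$ with $2\le D\le D_0$, there are indices
$$p\in[b-D,\ b-D/2),\qquad q\in(b+D/2,\ b+D],\qquad\text{with }r_p,r_q\le D/16.$$
For $D=D_0$ this holds because every $r_i\le n/\Lambda\le k/400\le D_0/16$.

Suppose it holds for some $D\ge4$. By Steps 2 and 3, with fewer than $D/4$ exceptions, the indices between $p$ and $q$ satisfy
$$r_i\le\frac{\mu D+D/4}{\Lambda-1}\le\frac D{32}.$$
The ranges $[b-D/2,b-D/4)$ and $(b+D/4,b+D/2]$ each contain $D/4$ indices, all strictly between $p$ and $q$. Each therefore contains an index with $r_i\le D/32$, which is the statement for $D/2$.

At $D=2$ we obtain $r_p\le1/8$, contradicting $r_p\ge1$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4

**Lemma 10.** *If $J$ is a uniform $k$-subset of $[n]$, then*
$$\mathbb E[\mathrm{OPT}-\varphi(s_J)]\le4L\mathcal R_k,\qquad\mathbb E\operatorname{dist}(s_J,\mathcal C)\le4\mathcal R_k+\sqrt{2\ln(k)/k}.$$

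*Proof.* Let $(a_i^*)$ be an optimal offline solution with average $s^*\in\mathcal C$, and let $s_J^*$ be its average over $J$. By Lemma 8, $\|s_J^*-s^*\|$ has mean at most $2\mathcal R_k$ and exceeds $\gamma_k$ with probability at most $1/k$.

When it does not exceed $\gamma_k$, the choice $(a_j^*)_{j\in J}$ satisfies (1). Then $\varphi(s_J)\ge\mathrm{OPT}-L\|s_J^*-s^*\|$ and $\operatorname{dist}(s_J,\mathcal C)\le\gamma_k$. Otherwise we use $\|s_J-s^*\|\le2$. Both bounds follow because $1/k\le\mathcal R_k$. ∎

**Full variant.** Apply Theorem 1 with $B=2$ to the reversed permutation $z_n,\dots,z_1$ and the rule $h(S,j)=a_j^{[n]\setminus S}$. When $z_t$ is drawn, the set of remaining indices is $S_t$. The output is therefore $a_{z_t}^{S_t}=v_t$, and its conditional mean is $s_{S_t}$. Hence
$$\mathbb E\Big\|\bar v-\frac1n\sum_ts_{S_t}\Big\|\le8\lceil\log_2n\rceil\mathcal R_n.$$

Each $S_t$ is a uniform $t$-subset. By concavity of $\varphi$, convexity of the distance, and Lemmas 10 and 7(c), the point $\frac1n\sum_ts_{S_t}$ has expected regret at most $16L\mathcal R_n$ and expected violation at most $16\mathcal R_n+2\sqrt{2\ln(n)/n}$. Lipschitz continuity gives the claim.

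**Subsampled variant.** Fix a power of two $m<n$. Let $\mathcal T=\{m+1,\dots,\min(2m,n)\}$, let $\tau=|\mathcal T|\le m$, and let $k=\lfloor m/2\rfloor+1$. Write $z(I)=\{z_i:i\in I\}$.

For $I\subseteq[m]$ of size $k-1$ and $t\notin I$, let $b(I,t)=a_{z_t}^{z(I\cup\{t\})}$. With $\mathbb E_I$ denoting the uniform average over such sets $I$, define
$$w=\frac1\tau\sum_{t\in\mathcal T}v_t,\qquad u=\mathbb E_I\frac1\tau\sum_{t\in\mathcal T}b(I,t),\qquad u'=\mathbb E_I\frac1{\lceil m/2\rceil}\sum_{t\in[m]\setminus I}b(I,t).$$
We use three facts.

1. Given $z$, the $v_t$ with $t\in\mathcal T$ are independent, with means $\mathbb E_Ib(I,t)$. Lemma 8 gives $\mathbb E\|w-u\|\le2\mathcal R_\tau$.
2. Fix $I$ and condition on $z(I)$. The inner averages in $u$ and $u'$ are both sample means, without replacement, from the list $(a_j^{z(I)\cup\{j\}})_{j\notin z(I)}$. Lemma 8 and the triangle inequality give $\mathbb E\|u-u'\|\le2\mathcal R_\tau+2\mathcal R_{\lceil m/2\rceil}$.
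3. The map $(I,t)\mapsto(I\cup\{t\},t)$ is a bijection from the pairs in $u'$ onto the pairs $(H,t)$ with $t\in H\subseteq[m]$ and $|H|=k$. So $u'$ is exactly the average of $s_{z(H)}$ over these sets $H$. Each $z(H)$ is a uniform $k$-subset of $[n]$, so $u'$ satisfies both bounds of Lemma 10, by Jensen's inequality.

Since $\tau\mathcal R_\tau\le R(m)$ and $\mathcal R_k\le\mathcal R_{\lceil m/2\rceil}\le2\mathcal R_m$, we obtain
$$\tau\,\mathbb E[\mathrm{OPT}-\varphi(w)]\le16LR(m),\qquad\tau\,\mathbb E\operatorname{dist}(w,\mathcal C)\le16R(m)+2\sqrt{m\ln n}.$$

Lemma 7(c) gives $R(m)\le2\sqrt{mn}\,\mathcal R_n$, and $\sum_m\sqrt m\le3.42\sqrt n$ over the powers of two below $n$. The first round contributes at most $2L$ and $2$ to the two totals, and $2\le2n\mathcal R_n$. We sum, divide by $n$, and apply Jensen's inequality once more. The claim follows because $32\cdot3.42+2\le112$ and $2\cdot3.42\le7$. ∎

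### D.2 Proof of Theorem 5

The instance mixes forced random vectors with small corrections. The corrections can cancel the noise in hindsight, but those that arrive late cannot cancel the noise that arrives late.

**The instance.** Let $q=2^{38}$, $n\ge n_0=2q$, $k=\lfloor n/(2q)\rfloor$ and $\rho=R(k)$. Choose $g_1,\dots,g_k\in\mathcal G$ with $\mathbb E\|\sum_i\sigma_ig_i\|\ge0.8\rho$. For signs $\sigma=(\sigma_{ij})_{i\in[k],j\in[q]}$, let $X(\sigma)=\sum_{i,j}\sigma_{ij}g_i$. Put $a=8000\sqrt q\,\rho$.

Draw $\sigma$ uniformly. There are $kq$ *forced* menus $\{\sigma_{ij}g_i\}$. The other $n-kq\ge n/2$ menus all equal
$$M=\{0\}\cup\Big\{-\frac{X(\sigma')}{n-kq}\ :\ \|X(\sigma')\|\le a\Big\}.$$
This menu does not depend on $\sigma$. It lies in $\mathcal G$ by symmetry and convexity, and its elements have norm at most $2a/n$. On the event $\mathcal E=\{\|X(\sigma)\|\le a\}$, the average $0$ is achievable offline.

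**The event $\mathcal E$ is likely.** Let $U_i=\sum_j\sigma_{ij}$ and $n_i=\lceil U_i^2/q\rceil$, so that $\mathbb En_i\le2$. Condition on the $|U_i|$ and apply Lemma 7(b). Lemma 7(a) gives $R(N)\le(N/k+1)\rho$ for every $N$, so
$$\mathbb E\|X(\sigma)\|\le\sqrt{2q}\ \mathbb ER\Big(\sum_in_i\Big)\le3\sqrt{2q}\,\rho\le5\sqrt q\,\rho.$$
By Markov's inequality, $\mathbb P(\mathcal E^c)\le1/1600$.

**The late noise is large.** Call the last $\ell=\lceil n/q\rceil$ rounds *late*, and note that $\ell\le\min(2n/q,4k)$. Let $W$ be the sum of the late forced vectors.

Each $i$ has a late forced menu with the same probability, which is at least $1-(1-\ell/n)^q\ge1-1/e$. Keeping only one late term for each such $i$ does not increase the expected norm. Jensen's inequality over the order then gives
$$\mathbb E\|W\|\ge(1-1/e)\,0.8\rho\ge\rho/2.$$

Given the order, $\|W\|$ has mean at most $R(4k)\le4\rho$. By the Efron–Stein inequality and Lemma 7(c), its variance is at most $4k\le8\rho^2$. Hence $\mathbb E\|W\|^2\le25\rho^2$, and Cauchy–Schwarz gives $\mathbb E[\|W\|\mathbf 1_{\mathcal E^c}]\le\rho/8$.

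**The learner cannot cancel it.** Let $y$ be the sum of the learner's choices before the late rounds. Given the order, the earlier signs and the learner's seed, $y$ is fixed and $W$ is symmetric. Since $\max(\|y+W\|,\|y-W\|)\ge\|W\|$,
$$\mathbb E\min(\|y+W\|,\|W\|)\ge\tfrac12\mathbb E\|W\|\ge\rho/4.$$
The late choices from $M$ have total norm at most $4a/q\le\rho/16$. Therefore
$$n\,\mathbb E\big[\|\bar v\|\mathbf 1_{\mathcal E}\big]\ge\frac\rho4-\frac\rho8-\frac\rho{16}=\frac{k\mathcal R_k}{16}\ge\frac{n\mathcal R_n}{64q}.$$

Some fixed $\sigma\in\mathcal E$ thus has $\mathbb E\|\bar v\|\ge\mathcal R_n/(64q)$. For this instance, $\|\bar v\|$ is the regret when $\varphi=-\|\cdot\|$ and there is no constraint. It is the violation when $\mathcal C=\{0\}$. The argument holds for any online selection rule, so it proves both claims. ∎

### D.3 Proof of Proposition 6

(i) Take the random-order class and rule $h$ of Appendix C.2. For $j\in J\subseteq[n]$, define
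$$a_j^J=h([n]\setminus J,j)-\frac1{|J|}\sum_{i\in J}h([n]\setminus J,i).$$
Let $M_j=\{a_j^J:J\ni j\}$ and $\varphi=-\|\cdot\|$. Then $s_J=0$ for every $J$, so these are optimal offline solutions and $\mathrm{OPT}=0$.

With these solutions, $\bar v$ equals $\Delta_n$ for the reversed permutation. By (4), $\mathrm{Reg}\ge1-2/\ln n$. Each $a_j^J$ is a difference of two points in the convex hull of the original vectors. By Lemma 7(a) and Theorem 3, the union of the menus has Rademacher complexity at most $2C/\ln n$. Normalizing this set does not change the ratio of the two quantities.

(ii) Let $\varphi(s)=s_1$, $\mathcal C=\{s:s_2\le0\}$ and $\varepsilon=\lfloor\sqrt{n\ln n}/5\rfloor/n$, with $n$ large enough that $\varepsilon\le1/16$. A menu with sign $\xi\in\{\pm1\}$ is $\{(0,\xi/2),\ (1,\xi/2+\varepsilon)\}$.

Instance $0$ has $n/2$ positive signs, and instance $1$ has $(1/2-\varepsilon)n$. Both are feasible, and instance $1$ has $\mathrm{OPT}=1$. Let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of the first $n/4$ rounds.

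In each of these rounds, the conditional probabilities of a positive sign differ by at most $4\varepsilon/3$, and the one under $\mathbb P_1$ lies in $[1/4,2/3]$. The chain rule and the Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac n4\cdot10\varepsilon^2\le\tfrac1{10}\ln n.$$

Let $\mathcal E$ be the event that the second option is chosen at most $n/8$ times in these rounds. If $\mathbb P_0(\mathcal E)<1/2$, the expected violation on instance $0$ is at least $\varepsilon/16$.

Otherwise, data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\frac12\ln(1/\mathbb P_1(\mathcal E))-\ln2$, so $\mathbb P_1(\mathcal E)\ge n^{-1/5}/4$. The regret on instance $1$ is always nonnegative, and is at least $1/8$ on $\mathcal E$. Its expectation is therefore at least $n^{-1/5}/32$. ∎
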